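\documentclass[reprint,amsmath,amssymb,aps,pre,showkeys]{revtex4-1}

\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\ZA}{Z_{\mathrm{AIS}}}
\newcommand{\ZM}{Z_{\mathrm{mAIS}}}
\newcommand{\FA}{F_{\mathrm{AIS}}}
\newcommand{\FM}{F_{\mathrm{mAIS}}}
\allowdisplaybreaks[4]

\begin{document}

\title{A Short Proof of the Efficiency of\\ Marginalized Annealed Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The free energy of a stochastic model is commonly estimated by annealed importance sampling (AIS).
Yasuda and Takahashi proved that, under a condition on the transition probabilities, marginalized AIS (mAIS) is at least as good as AIS
in the variance of the partition function estimator and in the bias of the free energy estimator.
This study gives a shorter proof under a weaker condition.
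The exact partition function is itself an mAIS estimator, namely the one in which every variable is marginalized, and the weaker condition always holds in that case.
As a result, unbiasedness and both comparisons follow from one telescoping sum and Jensen's inequality.
On finite sample spaces, the weaker condition is also necessary for a guarantee that does not depend on the rest of the annealing schedule.
\end{abstract}

\keywords{free energy evaluation, annealed importance sampling, Jarzynski equality, Rao--Blackwellization, convex order}
\maketitle

\section{Introduction}
\label{sec:intro}

Many tasks in statistical physics and machine learning require the free energy of a model whose partition function cannot be summed exactly.
A standard tool is \textit{annealed importance sampling} (AIS)~\cite{Neal2001}, an algorithmic form of the Jarzynski equality~\cite{Jarzynski1997a,Jarzynski1997b}.
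It estimates the partition function without bias and overestimates the free energy on average~\cite{Burda2015}.
In models such as the restricted Boltzmann machine (RBM), some variables can be summed out, and AIS can be run on the remaining ones~\cite{Salakhutdinov2008}.

Yasuda and Takahashi~\cite{YT2022} named this procedure \textit{marginalized AIS} (mAIS).
Under a condition on the transition probabilities, they proved that
(1) both partition function estimators are unbiased, and that of mAIS has no larger variance, and
(2) both free energy estimators have nonnegative bias, and that of mAIS has no larger bias.
To our knowledge, theirs is the only proof in the literature.
It obtains unbiasedness from a reverse annealing process and then compares the two methods by a separate Rao--Blackwell calculation.
They left open whether the condition can be relaxed.

In this study, we show that relaxing the condition makes these two parts the same statement.
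When the trajectory of the retained variables is held fixed, the marginalized variables perform an AIS of their own, and the mAIS weight is the exact value that this inner AIS estimates.
When no variable is retained, this is ordinary unbiasedness.
One telescoping sum therefore suffices, and no reverse process, conditional independence, or variance formula is needed.

The tools are known.
The conditional-mean identity that we prove, and the use of Jensen's inequality on it, appear in Ref.~\cite{YT2022} under the stronger condition.
Propagating a weighted distribution forward in time is Jarzynski's argument~\cite{Jarzynski1997b}.
Treating the trajectory of one subsystem as a protocol that drives another is familiar in stochastic thermodynamics~\cite{Crooks2019}; see also Ref.~\cite{Kawaguchi2013}.
Transitions in which one block of variables evolves autonomously underlie Rao--Blackwellized particle filters~\cite{Doucet2000},
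and comparing unbiased estimators through all convex functions is an established device~\cite{Andrieu2016}.
Our contributions are the relaxed condition, the resulting reduction of the whole proof to one identity, and a converse.

Section~\ref{sec:AIS} defines the estimators and recalls the known results.
Section~\ref{sec:proposed} introduces the relaxed condition and states the theorems, and section~\ref{sec:example} examines a model that violates the condition.
Section~\ref{sec:summary} concludes the paper.
The short proof is in Appendix~\ref{app:proof-1}; it uses neither the converse nor the example.

\section{Free Energy Evaluation using AIS and Marginalized AIS}
\label{sec:AIS}

Let $E_0,\ldots,E_K$ be real-valued energy functions of $\bm{x}$, and set
\begin{align*}
f_k(\bm{x}) := e^{-E_k(\bm{x})},\quad
Z_k := \sum_{\bm{x}} f_k(\bm{x}),\quad
P_k(\bm{x}) := \frac{f_k(\bm{x})}{Z_k}.
\end{align*}
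The quantities to be estimated are $Z := Z_K$ and $F := -\ln Z$, and $Z_0$ is known.
We split the variables as $\bm{x} = (\bm{v},\bm{h})$, where $\bm{v}$ is retained and $\bm{h}$ is marginalized.
With $g_k(\bm{v}) := \sum_{\bm{h}} f_k(\bm{v},\bm{h})$, the marginal and conditional distributions are
\begin{align*}
P_k(\bm{v}) = \frac{g_k(\bm{v})}{Z_k},\qquad
P_k(\bm{h}\mid\bm{v}) = \frac{f_k(\bm{v},\bm{h})}{g_k(\bm{v})}.
\end{align*}
As in Ref.~\cite{YT2022}, $Z_k$ and $g_k$ are finite.
For continuous variables, sums are read as integrals and transition probabilities as Markov kernels.

For $1\le k<K$, let $T_k$ and $\tau_k$ be transition probabilities that satisfy the balance conditions
\begin{align}
\begin{split}
\sum_{\bm{x}} T_k(\bm{x}'\mid\bm{x})P_k(\bm{x}) &= P_k(\bm{x}'),\\
\sum_{\bm{v}} \tau_k(\bm{v}'\mid\bm{v})P_k(\bm{v}) &= P_k(\bm{v}').
\end{split}
\label{eqn:balance}
\end{align}
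A run $\bm{X}=(\bm{x}^{(1)},\ldots,\bm{x}^{(K)})$ of AIS starts from $P_0(\bm{x})$ and moves by $T_1,\ldots,T_{K-1}$.
A run $\bm{V}=(\bm{v}^{(1)},\ldots,\bm{v}^{(K)})$ of mAIS starts from $P_0(\bm{v})$ and moves by $\tau_1,\ldots,\tau_{K-1}$.
Their weights are
\begin{align*}
W(\bm{X}) &:= \prod_{k=1}^K w_k(\bm{x}^{(k)}), & w_k &:= f_k/f_{k-1},\\
\Lambda(\bm{V}) &:= \prod_{k=1}^K \lambda_k(\bm{v}^{(k)}), & \lambda_k &:= g_k/g_{k-1}.
\end{align*}
Thus, mAIS is AIS with $(f_k,T_k)$ replaced by $(g_k,\tau_k)$, which leaves every $Z_k$ unchanged.
From $N$ independent runs, the estimators are
\begin{align*}
\ZA := \frac{Z_0}{N}\sum_{\mu=1}^N W(\bm{X}_\mu),\quad
\ZM := \frac{Z_0}{N}\sum_{\mu=1}^N \Lambda(\bm{V}_\mu),
\end{align*}
together with $\FA := -\ln\ZA$ and $\FM := -\ln\ZM$.
We write $\EE$ and $\VV$ for the expectation and variance over the runs, allowing the value $+\infty$.

The condition of Ref.~\cite{YT2022} is
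\begin{align}
T_k(\bm{x}'\mid\bm{x}) = P_k(\bm{h}'\mid\bm{v}')\,\tau_k(\bm{v}'\mid\bm{v}).
\label{eqn:original}
\end{align}
Theorems 1 and 2 of that paper state that $\ZA$ and $\ZM$ are unbiased and that, under equation~(\ref{eqn:original}),
\begin{align}
\VV[\ZA] &\ge \VV[\ZM],
\label{eqn:variance}\\
\EE[\FA] &\ge \EE[\FM] \ge F
\label{eqn:bias}
\end{align}
for all energies, $N$, and $K$.
None of these facts is assumed below.

\section{Proposed Approach}
\label{sec:proposed}

\subsection{Relaxed condition on the transitions}
\label{sec:condition}

We allow the new state $\bm{h}'$ to depend on the old state.
Specifically, we assume that
\begin{subequations}
\label{eqn:relaxed}
\begin{align}
T_k(\bm{x}'\mid\bm{x}) = R_k(\bm{h}'\mid\bm{h},\bm{v},\bm{v}')\,\tau_k(\bm{v}'\mid\bm{v})
\label{eqn:relaxed_a}
\end{align}
for some transition probability $R_k$ such that
\begin{align}
\sum_{\bm{h}} R_k(\bm{h}'\mid\bm{h},\bm{v},\bm{v}')\,P_k(\bm{h}\mid\bm{v}) = P_k(\bm{h}'\mid\bm{v}').
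\label{eqn:relaxed_b}
\end{align}
\end{subequations}
In words, $\bm{v}$ moves without reference to $\bm{h}$, and the move of $\bm{h}$ preserves conditional equilibrium.
Equation~(\ref{eqn:original}) is the special case $R_k = P_k(\bm{h}'\mid\bm{v}')$.

The reason for the relaxation is a second special case, which we call \textit{full marginalization}: $\bm{v}$ is empty and $\bm{h}=\bm{x}$.
Here $\tau_k=1$ and $g_k=Z_k$, so that
\begin{align}
\Lambda = \prod_{k=1}^K \frac{Z_k}{Z_{k-1}} = \frac{Z}{Z_0}.
\label{eqn:full}
\end{align}
With $R_k=T_k$, condition~(\ref{eqn:relaxed}) reduces to the balance condition.
Hence, \textit{every} AIS satisfies condition~(\ref{eqn:relaxed}) with respect to full marginalization.
In contrast, equation~(\ref{eqn:original}) would require exact sampling in this case, $T_k(\bm{x}'\mid\bm{x})=P_k(\bm{x}')$.

\subsection{Efficiency of mAIS}
\label{sec:efficiency}

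\begin{theorem}
\label{theo:convex}
Suppose that condition~(\ref{eqn:relaxed}) holds for $1\le k<K$.
Then, for every $N\ge1$, $\EE[\ZA]=\EE[\ZM]=Z$, and
\begin{align}
\EE[\varphi(\ZA)] \ge \EE[\varphi(\ZM)] \ge \varphi(Z)
\label{eqn:convex}
\end{align}
for every convex function $\varphi:(0,\infty)\to\mathbb{R}$.
\end{theorem}

The proof is given in Appendix~\ref{app:proof-1}.
The choice $\varphi(z)=(z-Z)^2$ gives equation~(\ref{eqn:variance}), and $\varphi(z)=-\ln z$ gives equation~(\ref{eqn:bias}).
Because $-\ln z$ is strictly convex, each free energy estimator has strictly positive bias unless it equals $F$ with probability one.
The case of full marginalization shows that unbiasedness requires only equation~(\ref{eqn:balance}).
Theorem~\ref{theo:convex} therefore contains both theorems of Ref.~\cite{YT2022} in full.

\subsection{Necessity of the relaxed condition}
\label{sec:necessity}

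A transition $T_k$ is usually designed from $P_k$ alone.
It is thus natural to ask which transitions guarantee the comparison whatever the neighboring distributions are.
The case $K=2$ isolates a single transition.

\begin{theorem}
\label{theo:converse}
Let the sample space be finite and $K=2$.
Fix $N$, $E_1$, and transition probabilities $T_1$ and $\tau_1$ satisfying equation~(\ref{eqn:balance}).
The following statements are equivalent:
\begin{itemize}
\item[(a)] condition~(\ref{eqn:relaxed}) holds for some $R_1$;
\item[(b)] equation~(\ref{eqn:variance}) holds for all $E_0$ and $E_2$;
\item[(c)] equation~(\ref{eqn:bias}) holds for all $E_0$ and $E_2$.
\end{itemize}
\end{theorem}

In this sense, condition~(\ref{eqn:relaxed}) cannot be weakened further.
The proof is given in Appendix~\ref{app:proof-2}.

\section{Two-Spin Example}
\label{sec:example}

Take the smallest RBM, $E_1=-Jvh$ with $v,h\in\{-1,+1\}$ and $J\ne0$, and the transitions
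\begin{align*}
T_1(v',h'\mid v,h) &= P_1(h'\mid v')P_1(v'\mid h),\\
\tau_1(v'\mid v) &= \sum_h P_1(v'\mid h)P_1(h\mid v).
\end{align*}
These are one Gibbs sweep and its collapsed version, and both satisfy equation~(\ref{eqn:balance}).
Under $T_1$, the mean of $v'$ is $h\tanh J$.
It depends on $h$, so equation~(\ref{eqn:relaxed_a}) fails.
By Theorem~\ref{theo:converse}, there are schedules for which mAIS has strictly larger variance than AIS, and schedules for which it has strictly larger bias.
This is consistent with Ref.~\cite{YT2022}, whose transition for bipartite models redraws $h$ before updating $v$.

\section{Summary and Discussion}
\label{sec:summary}

We have reproved the two efficiency theorems for mAIS under a weaker condition and for all convex losses.
The original proof is elementary, but it has five parts:
(i) a reverse process that gives the unbiasedness of AIS;
(ii) its analog for mAIS;
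(iii) a factorization of the path distribution that gives the conditional mean of $W$;
(iv) a calculation of the difference between the variances; and
(v) a calculation for the free energies.
Here, (i)--(iii) are the single identity~(\ref{eqn:key}), and (iv) and (v) are the single inequality~(\ref{eqn:convex}).
Merging (iv) and (v) is routine.
Merging (i)--(iii) depends on the relaxation, because equation~(\ref{eqn:original}) does not cover full marginalization.

Theorem~\ref{theo:converse} answers the question of Ref.~\cite{YT2022} on finite sample spaces, for guarantees that hold regardless of the neighboring distributions.
For one particular schedule, mAIS may be superior even when condition~(\ref{eqn:relaxed}) fails.
We have not characterized those cases.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{theo:convex}}
\label{app:proof-1}

By equation~(\ref{eqn:relaxed_a}), a run of AIS can be generated by first drawing a run $\bm{V}$ of mAIS,
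and then drawing $\bm{h}^{(1)},\ldots,\bm{h}^{(K)}$ from $P_0(\cdot\mid\bm{v}^{(1)}),R_1,\ldots,R_{K-1}$.
With the arguments of $w_k$ and $R_k$ suppressed, we claim that
\begin{align}
\EE[W\mid\bm{V}]
&= \sum_{\bm{h}^{(1)},\ldots,\bm{h}^{(K)}} P_0(\bm{h}^{(1)}\mid\bm{v}^{(1)})\nonumber\\
&\qquad\times w_1R_1\,w_2R_2\cdots w_K
= \Lambda(\bm{V}).
\label{eqn:key}
\end{align}
All factors are nonnegative, so the sum can be evaluated from left to right.
We have
\begin{align*}
P_{k-1}(\bm{h}\mid\bm{v})\,w_k(\bm{v},\bm{h})
= \frac{f_k(\bm{v},\bm{h})}{g_{k-1}(\bm{v})}
= \lambda_k(\bm{v})\,P_k(\bm{h}\mid\bm{v}).
\end{align*}
Thus, the factor $w_k$ turns $P_{k-1}(\cdot\mid\bm{v}^{(k)})$ into $P_k(\cdot\mid\bm{v}^{(k)})$ and releases the constant $\lambda_k(\bm{v}^{(k)})$.
For $k<K$, summing over $\bm{h}^{(k)}$ against $R_k$ then gives $P_k(\cdot\mid\bm{v}^{(k+1)})$ by equation~(\ref{eqn:relaxed_b}), and the step repeats.
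For $k=K$, the remaining distribution sums to one.
This proves equation~(\ref{eqn:key}).

Because mAIS is itself an AIS, equation~(\ref{eqn:key}) also applies to it with full marginalization.
By equation~(\ref{eqn:full}), it then reads $\EE[\Lambda]=Z/Z_0$.
Averaging over the $N$ independent runs gives
\begin{align*}
\EE[\ZA\mid\bm{V}_1,\ldots,\bm{V}_N]=\ZM,\quad \EE[\ZM]=Z.
\end{align*}
Hence, both estimators have mean $Z$.
The expectations in equation~(\ref{eqn:convex}) therefore exist in $(-\infty,+\infty]$, as $\varphi$ has an affine lower bound.
Jensen's inequality, applied to the two identities in turn, gives the two inequalities in equation~(\ref{eqn:convex}). $\square$

\subsection{Proof of Theorem \ref{theo:converse}}
\label{app:proof-2}

By Theorem~\ref{theo:convex}, (a) implies (b) and (c).
For the converse, we drop the index from $P_1$, $T_1$, and $\tau_1$.
Given real functions $a$ and $b$ of $\bm{x}$, set $E_0=E_1+\varepsilon a$ and $E_2=E_1-\varepsilon b$.
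Write $\bar a(\bm{v}):=\sum_{\bm{h}}a(\bm{v},\bm{h})P(\bm{h}\mid\bm{v})$, and define $\bar b$ likewise.
As $\varepsilon\to0$, the weights of runs $(\bm{x},\bm{x}')$ and $(\bm{v},\bm{v}')$ are
\begin{align*}
W &= 1+\varepsilon\big(a(\bm{x})+b(\bm{x}')\big)+O(\varepsilon^2),\\
\Lambda &= 1+\varepsilon\big(\bar a(\bm{v})+\bar b(\bm{v}')\big)+O(\varepsilon^2),
\end{align*}
while $P_0=P+O(\varepsilon)$ and $Z_0/Z=1+O(\varepsilon)$.
All errors are uniform because the sample space is finite.
At $\varepsilon=0$, both states of a run have distribution $P$, by equation~(\ref{eqn:balance}).
Expanding the variances of the two sums gives
\begin{align*}
\frac{\VV[\ZA]-\VV[\ZM]}{Z^2} = \frac{\varepsilon^2}{N}\,Q(a,b)+O(\varepsilon^3),
\end{align*}
where, with $\|u\|^2:=\sum_{\bm{x}}u(\bm{x})^2P(\bm{x})$,
\begin{align*}
Q(a,b) &:= \|a-\bar a\|^2+\|b-\bar b\|^2+2B(a,b),\\
B(a,b) &:= \sum_{\bm{x},\bm{x}'}a(\bm{x})b(\bm{x}')T(\bm{x}'\mid\bm{x})P(\bm{x})\\
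&\quad-\sum_{\bm{v},\bm{v}'}\bar a(\bm{v})\bar b(\bm{v}')\tau(\bm{v}'\mid\bm{v})P(\bm{v}).
\end{align*}
Each partition function estimator has the form $Z(1+D)$ with $D=O(\varepsilon)$.
Moreover, $\EE[D]=0$, because unbiasedness requires only equation~(\ref{eqn:balance}).
The corresponding free energy bias is $-\EE[\ln(1+D)]=\EE[D^2]/2+O(\varepsilon^3)$, so
\begin{align*}
\EE[\FA]-\EE[\FM] = \frac{\varepsilon^2}{2N}\,Q(a,b)+O(\varepsilon^3).
\end{align*}
Consequently, either (b) or (c) implies that $Q(a,b)\ge0$ for all $a$ and $b$.

If $b=\bar b$, then $Q(a,tb)$ is a nonnegative affine function of $t\in\mathbb{R}$, which forces $B(a,b)=0$.
In the same way, $B(a,b)=0$ if $a=\bar a$.
Taking $a$ and $b$ to be the indicators of $(\bm{v},\bm{h})$ and $\bm{v}'$, and then the indicators of $\bm{v}$ and $(\bm{v}',\bm{h}')$, we obtain
\begin{align}
\sum_{\bm{h}'}T(\bm{x}'\mid\bm{x}) &= \tau(\bm{v}'\mid\bm{v}),
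\label{eqn:lumping}\\
\sum_{\bm{h}}T(\bm{x}'\mid\bm{x})P(\bm{h}\mid\bm{v}) &= P(\bm{h}'\mid\bm{v}')\,\tau(\bm{v}'\mid\bm{v}).
\label{eqn:intertwining}
\end{align}
These are the classical lumpability~\cite{Kemeny1960} and intertwining~\cite{Rogers1981} relations.
Where $\tau(\bm{v}'\mid\bm{v})>0$, set $R_1:=T/\tau$.
It is normalized by equation~(\ref{eqn:lumping}) and satisfies equation~(\ref{eqn:relaxed_b}) by equation~(\ref{eqn:intertwining}).
Where $\tau(\bm{v}'\mid\bm{v})=0$, equation~(\ref{eqn:lumping}) gives $T=0$, and we set $R_1:=P(\bm{h}'\mid\bm{v}')$.
Thus, (a) holds. $\square$

\end{document}
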